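\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}[2]{\mathcal{M}^{#1}_{#2}(n)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xc}{\operatorname{xc}}

\title{Monotonicity Cones of Cooperative Games:\\ One Projection and One Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dichotomy of Grabisch and Tiwary for the cone of
$k$-additive $l$-monotone games on $n$ players, where $k$ and $l$ are fixed and
games are given by their M\"obius coefficients.

For $2\le l\le k-2$, membership testing is coNP-complete, valid-inequality
testing is NP-complete, separation is NP-hard, and the extension complexity is at
least $1.5^{n-l}$. The proof projects the cone onto the polynomials of degree at
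most $k-l$ that are nonnegative on the Boolean cube. A single explicit reduction
then gives all three hardness statements. It uses neither the ellipsoid method
nor the hardness of correlation polytopes, and the two completeness results hold
in the strong sense under many-one reductions.

For $l\in\{k-1,k\}$ with $l\ge2$, we recover the extreme rays and the $O(n^k)$
bound on extension complexity without any rank computation.
\end{abstract}

\section{Introduction}

A cooperative game gives a value to each coalition of $n$ players, so it can be
read as a multilinear polynomial on $\{0,1\}^n$. The game is $k$-additive if this
polynomial has degree at most $k$, and it is then specified by $O(n^k)$ numbers.
Supermodularity and its higher-order version, $l$-monotonicity, impose
exponentially many linear inequalities on these numbers. The inequalities define
a polyhedral cone $\M{k}{l}$.

Grabisch and Tiwary \cite{GT} proved that this cone has a small linear
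programming description when $l\ge k-1$ and is intractable when $2\le l\le k-2$.
The purpose of this paper is to prove their dichotomy more simply.

\subsection{Our approach}

The hardness proof in \cite{GT} first removes redundant inequalities. It then
passes to the polar cone, to a face of the polar, to a slice of that face, and to
a face of the slice, with a lemma transferring complexity statements across each
of these four steps. The last face is a higher-order correlation polytope. Its
hardness is imported from the ordinary correlation polytope, with the help of the
ellipsoid method \cite{GLS}.

We replace the chain of polyhedra by one coordinate projection
(Lemma~\ref{lem:proj}), and the imported hardness results by one reduction from
one-in-three satisfiability (Lemma~\ref{lem:red}). For fixed $k$ and $l$ we
obtain the following.
\begin{enumerate}
\item \textbf{Orders $l\in\{k-1,k\}$, $l\ge2$.} The cone has an explicit list of
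$O(n^k)$ extreme rays, and hence extension complexity $O(n^k)$
(Subsection~\ref{sec:trivial} and Theorem~\ref{thm:easy}).
\item \textbf{Orders $2\le l\le k-2$} (Theorem~\ref{thm:hard}).
\begin{itemize}
\item Membership testing is coNP-complete, so it lies outside NP unless
NP\,=\,coNP.
\item Testing the validity of an inequality is NP-complete.
\item Separation is NP-hard.
\item Every extended formulation has at least $1.5^{n-l}$ inequalities.
\end{itemize}
\end{enumerate}
The second item is slightly stronger than the theorem in \cite{GT}. There,
validity testing is shown to be complete under Turing reductions, and
coNP-completeness of membership is only mentioned in a remark. Our reduction is
many-one and produces integers of polynomial magnitude.

\subsection{Related work}

The dichotomy is due to \cite{GT}, as is the conic decomposition that we reuse
for $l=k-1$. Tractability for $(k,l)=(3,2)$ goes back to Billionnet and Minoux
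\cite{BM}. Hardness of membership for $(k,l)=(4,2)$ is due to Crama \cite{Crama}
and to Gallo and Simeone \cite{GS}, and the idea of placing a hard quadratic in
one second derivative of a quartic comes from that work. Lemma~\ref{lem:proj}
applies this idea to all $(k,l)$. It is also the primal counterpart of the face
found in \cite{GT}.

Pitowsky \cite{Pit} proved by a many-one reduction that membership in the
correlation polytope is NP-complete, and Caprara et al.\ \cite{CFGLL} did the
same for the correlation cone. These results concern moments of degree two, which
corresponds to $k-l=2$. Lemma~\ref{lem:red} uses neither result and treats all
fixed degrees $d\ge2$ at once. Its guiding idea is to write down data that do not
depend on the unknown witness. Broadbent and Grilo \cite{BG} used this idea, with
a different construction, to remove a Turing reduction for the quantum marginal
problem.

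The counting behind $1.5^{n-l}$ is not new. It combines the rectangle method of
Yannakakis \cite{Yan}, the quadratics used by Fiorini et al.\ \cite{FMPTW}, and a
lemma of Kaibel and Weltge \cite{KW}. The resulting bound is quoted in \cite{GT}.
We reproduce its proof to keep the paper self-contained.

\section{Preliminaries}

\subsection{Polyhedra and computation}

We name the problems as in \cite{GT}. For a polyhedron $P$, SMEM asks whether a
given point lies in $P$, and SVAL asks whether a given linear inequality holds on
all of $P$. SSEP asks to decide membership and, if the answer is no, to return a
valid inequality that the point violates. All inputs are rational.

An \emph{extended formulation} of $P$ is a system of linear equations and
inequalities whose solution set projects onto $P$. The least possible number of
inequalities in such a system is the \emph{extension complexity} $\xc(P)$. A cone
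with $t$ generators has extension complexity at most $t$, since the multipliers
of the generators can serve as extra variables.

We use linear programming duality, Carath\'eodory's theorem, and the
NP-completeness of \emph{positive one-in-three satisfiability} (\cite{Sch}; see
\cite[problem LO4]{GJ}). This is the following problem: given
$E\in\{0,1\}^{s\times r}$ with exactly three ones in each row, decide whether
$Ex=\one$ for some $x\in\{0,1\}^r$. Here $\one$ is the all-ones vector.

\subsection{Cooperative games}

We identify subsets of $[h]=\{1,\dots,h\}$ with points of $\{0,1\}^h$. Each
function $p$ on this cube is given by a unique multilinear polynomial. Its
coefficients $p_T$ satisfy the M\"obius inversion formulas
\begin{equation}\label{eq:mob}
p(S)=\sum_{T\subseteq S}p_T,\qquad
p_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,p(S).
\end{equation}
All polynomials are made multilinear by the rule $x_i^2=x_i$, which never raises
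the degree.

A \emph{game} on $N=[n]$ is a function $v\colon2^N\to\mathbb{R}$ with
$v(\varnothing)=0$. Its coefficients $m(L)=v_L$ are its \emph{M\"obius
coefficients}, and $v$ is \emph{$k$-additive} if $m(L)=0$ whenever $|L|>k$. Write
$[B,C]=\{L: B\subseteq L\subseteq C\}$. The game is \emph{$l$-monotone} if
\begin{equation}\label{eq:cone}
m[B,C]:=\sum_{L\in[B,C]}m(L)\ \ge\ 0
\qquad\text{for all } B\subseteq C\subseteq N \text{ with } 2\le|B|\le l.
\end{equation}
This is the standard M\"obius form of the condition \cite{CJ}, and it is also the
starting point of \cite{GT}.

\section{The cone of $k$-additive $l$-monotone games}

Let $2\le l\le k$ and $n\ge l$. Singletons do not occur in \eqref{eq:cone}. So,
as in \cite{GT}, we let $\M{k}{l}$ be the cone of vectors
$(m(L))_{2\le|L|\le k}$ that satisfy \eqref{eq:cone}, with $m(L)=0$ for $|L|>k$.
We write $e^K$ for the unit vector of the coordinate $K$.

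\subsection{The trivial case: $l=k$}\label{sec:trivial}

The inequalities $m[L,L]\ge0$ say that $m\ge0$, and this implies all of
\eqref{eq:cone}. Thus $\M{k}{k}$ is the orthant generated by the $O(n^k)$ vectors
$e^K$.

\subsection{The easy case: $l=k-1$}

\begin{theorem}\label{thm:easy}
For fixed $k\ge3$, the cone $\M{k}{k-1}$ is generated by the vectors
\[
e^K\quad(2\le|K|\le k)\qquad\text{and}\qquad
\rho^K=-e^K+\sum_{i\in K}e^{K\setminus\{i\}}\quad(|K|=k),
\]
and each of them spans an extreme ray. In particular,
$\xc(\M{k}{k-1})=O(n^k)$.
\end{theorem}

\begin{proof}
The unit vectors satisfy \eqref{eq:cone}. So does $\rho^K$, because an interval
$[B,C]$ with $|B|<k$ that contains $K$ also contains some $K\setminus\{i\}$.

Given $m$ in the cone, put $\beta_K=\max(0,-m(K))$ for $|K|=k$. We claim that
$m-\sum_K\beta_K\rho^K\ge0$. At a $k$-set this holds by the choice of $\beta$. At
a set $L$ with $|L|\le k-2$ the entry is $m[L,L]$. At a $(k-1)$-set $B$ it is
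$m[B,C]$, where $C=B\cup\{i\notin B: m(B\cup\{i\})<0\}$. This proves the claim,
so the listed vectors generate the cone.

Now write a generator as $g=\alpha+\sum_K\beta_K\rho^K$ with $\alpha,\beta\ge0$.
Nothing cancels at sets of size $k-1$. Hence $\beta_K>0$ forces
$g(K\setminus\{i\})>0$ for all $i\in K$, and the only such generator is $\rho^K$.
If $g$ is a unit vector, it follows that $\beta=0$ and $\alpha=g$. If $g=\rho^K$,
it follows that $(1-\beta_K)\rho^K=\alpha\ge0$. As $\rho^K$ has entries of both
signs, this gives $\beta_K=1$ and $\alpha=0$. So each generator has only its
trivial representation and is therefore extreme.
\end{proof}

\subsection{The hard case: $l\le k-2$}

Put $d=k-l\ge2$ and $h=n-l$. Let $\cP$ be the cone of multilinear polynomials of
degree at most $d$ that are nonnegative on $\{0,1\}^h$.

\subsubsection*{Projecting onto nonnegative polynomials}

Let $A=N\setminus[h]$, a set of $l$ players. For a vector $m$, let $\pi(m)$ be
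the polynomial with coefficients $\pi(m)_T=m(A\cup T)$ for $T\subseteq[h]$,
$|T|\le d$. For a polynomial $p$ of degree at most $d$, define a vector $\hat p$
with $\pi(\hat p)=p$ by
\[
\hat p(L)=\begin{cases}
p_{L\setminus A} & \text{if } L\supseteq A,\\
\sum_T|p_T| & \text{if } |L|=l \text{ and } L\ne A,\\
0 & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:proj}
We have $\pi(\M{k}{l})=\cP$. Moreover, $\hat p\in\M{k}{l}$ if and only if
$p\in\cP$.
\end{lemma}

\begin{proof}
The value of $\pi(m)$ at $S$ is $m[A,A\cup S]$, so $\pi$ maps $\M{k}{l}$ into
$\cP$. It remains to check \eqref{eq:cone} for $\hat p$ when $p\in\cP$.

If $[B,C]$ contains no $l$-set, then $|C|<l$ and $\hat p[B,C]=0$. If it contains
an $l$-set other than $A$, the entry $\sum_T|p_T|$ at that set outweighs all
negative entries together. If $A$ is its only $l$-set, then $B=A$ or $C=A$, since
otherwise we could exchange an element of $A\setminus B$ for one of
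$C\setminus A$. In both cases $\hat p[B,C]=p(C\setminus A)\ge0$.
\end{proof}

\subsubsection*{One reduction for membership and validity}

We give the system $Ex=\one$ a supply of $d$ blocks of slack variables. Any one
block can absorb the whole error, and block $j$ is disabled when a switch $z_j$
equals $1$. The system is then hard only when all $d$ switches equal $1$. On the
other hand, in a polynomial of degree at most $d$, the coefficient of
$z_1\cdots z_d$ stays the same however the other variables are fixed. So we can
refer to this coefficient without knowing a solution.

\begin{lemma}\label{lem:red}
Fix $d\ge2$. From an instance $E$ of positive one-in-three satisfiability one can
compute in polynomial time a number $h$, a polynomial $q$ of degree at most $d$
in $h$ variables, and a linear functional $\varphi$ on such polynomials, so that
the following are equivalent:
\begin{enumerate}
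\item[(i)] $Ex=\one$ has a solution $x\in\{0,1\}^r$;
\item[(ii)] $\varphi(p)\ge0$ for all $p\in\cP$;
\item[(iii)] $q\notin\cP$.
\end{enumerate}
The coefficients of $q$ and $\varphi$ are integers of polynomial magnitude.
\end{lemma}

\begin{proof}
The $h=r+2sd+d$ variables are $x\in\{0,1\}^r$, $y=(a^1,b^1,\dots,a^d,b^d)$ with
$a^j,b^j\in\{0,1\}^s$, and $z\in\{0,1\}^d$. Put
\[
q(x,y,z)=\Bigl\|Ex-\one+\sum_{j=1}^d(a^j-2b^j)\Bigr\|_2^2
+\sum_{j=1}^d z_j\,\one^{\top}(a^j+b^j)\;-\;z_1\cdots z_d .
\]
Every entry of $\one-Ex$ lies in $\{1,0,-1,-2\}$, so it equals $a-2b$ for a
unique pair of bits $a,b$. For $z\ne\one$, define $y(x,z)$ as follows: take the
first $j$ with $z_j=0$, solve $a^j-2b^j=\one-Ex$, and set the other blocks to
zero. Then $q(x,y(x,z),z)=0$ for all $x$, and $y(x,z)=0$ whenever $Ex=\one$.

Let $X$ be the set of points of $\{0,1\}^r$ with at most $3d$ ones, and let $p_Z$
denote the coefficient of $z_1\cdots z_d$ in $p$. Put
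\[
\varphi(p)=p_Z+|X|\sum_{z\ne\one}\ \sum_{x\in X}p\bigl(x,y(x,z),z\bigr).
\]
Since $|X|\le(r+1)^{3d}$, the claims about running time and magnitudes hold.

(i)$\Rightarrow$(ii). Let $Ex^*=\one$ and $p\in\cP$. Fix $z\ne\one$ and consider
the nonnegative function $g(x)=p(x,y(x,z),z)$. Each entry of $y(x,z)$ depends on
at most three entries of $x$, so $g$ has degree at most $3d$. It thus has at most
$|X|$ nonzero coefficients, and by \eqref{eq:mob} each is at most
$\sum_{x\in X}g(x)$. Hence
\[
p(x^*,0,z)=g(x^*)\le|X|\sum_{x\in X}g(x).
\]
Summing over $z\ne\one$ gives $\varphi(p)\ge p_Z+\sum_{z\ne\one}p(x^*,0,z)$.
Because $\deg p\le d$, the coefficient of $z_1\cdots z_d$ in $p(x^*,0,z)$ is
still $p_Z$. So \eqref{eq:mob} yields
\[
p_Z=\sum_{z\in\{0,1\}^d}(-1)^{d-|z|}\,p(x^*,0,z)\ \ge\ -\sum_{z\ne\one}p(x^*,0,z),
\]
and therefore $\varphi(p)\ge0$.

(ii)$\Rightarrow$(iii). The polynomial $q$ vanishes at every point
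$(x,y(x,z),z)$, so $\varphi(q)=q_Z=-1$.

(iii)$\Rightarrow$(i). The first two terms of $q$ take nonnegative integer
values. At a point where $q<0$, both must vanish and $z=\one$. The second term
then gives $y=0$, and the first gives $Ex=\one$.
\end{proof}

\subsubsection*{Counting disjoint pairs}

\begin{lemma}[Kaibel and Weltge \cite{KW}]\label{lem:kw}
Let $R$ be a family of pairs $(S,T)$ of disjoint subsets of $[h]$ such that
$|S\cap T'|\ne1$ for all $(S,T),(S',T')\in R$. Then $|R|\le2^h$.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being clear. The families
\[
R_1=\{(S\setminus\{h\},T):(S,T)\in R,\ h\notin T\},\qquad
R_2=\{(S,T\setminus\{h\}):(S,T)\in R,\ h\notin S\}
\]
satisfy the hypothesis on $[h-1]$. A disjoint pair $(S,T)$ on $[h-1]$ has three
extensions to $[h]$: itself, $(S\cup\{h\},T)$ and $(S,T\cup\{h\})$. The last two
cannot both lie in $R$. If one extension lies in $R$, then
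$(S,T)\in R_1\cup R_2$. If two do, then one of them is $(S,T)$, so
$(S,T)\in R_1\cap R_2$. Hence $|R|\le|R_1|+|R_2|\le2^h$.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix integers $k,l$ with $2\le l\le k-2$. For the cones $\M{k}{l}$, $n\ge l$:
\begin{enumerate}
\item[(a)] SMEM is coNP-complete, and hence outside NP unless NP\,=\,coNP;
\item[(b)] SVAL is NP-complete;
\item[(c)] SSEP is NP-hard;
\item[(d)] $\xc(\M{k}{l})\ge1.5^{\,n-l}$.
\end{enumerate}
Parts (a) and (b) hold in the strong sense and under many-one reductions.
\end{theorem}

\begin{proof}
Given $E$, take $h,q,\varphi$ from Lemma~\ref{lem:red} and let $n=h+l$. By
Lemmas~\ref{lem:proj} and~\ref{lem:red},
\[
Ex=\one \text{ has a $0/1$ solution}
\iff \hat q\notin\M{k}{l}
\iff \varphi(\pi(m))\ge0 \text{ is valid for } \M{k}{l}.
\]
All numbers in $\hat q$ and $\varphi\circ\pi$ are integers of polynomial
magnitude. This proves hardness in (a) and (b). It also proves (c), since an
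answer to SSEP decides SMEM.

SMEM is in coNP because a pair $(B,C)$ violating \eqref{eq:cone} can be checked
by adding $O(n^k)$ numbers. By duality and Carath\'eodory's theorem,
$\alpha^\top m\le\beta$ is valid exactly when $\beta\ge0$ and $-\alpha^\top m$ is
a nonnegative combination of linearly independent forms $m[B,C]$ from
\eqref{eq:cone}. The list of these $O(n^k)$ pairs $(B,C)$ is a certificate that
can be checked by Gaussian elimination. So SVAL is in NP.

For (d), let $n\ge l$ be arbitrary and $h=n-l$. Let $Q$ be the solution set of an
extended formulation of $\M{k}{l}$, with affine inequalities
$\sigma_1\ge0,\dots,\sigma_t\ge0$. By Lemma~\ref{lem:proj} there is a linear map
$w\mapsto p^w$ from $Q$ onto $\cP$. For each $S\subseteq[h]$, the minimum of
$p^w(S)$ over $Q$ is $0$. Duality therefore gives $\lambda_{S,i}\ge0$ with
$p^w(S)=\sum_i\lambda_{S,i}\sigma_i(w)$ for all $w\in Q$. For each
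$T\subseteq[h]$, choose $w_T\in Q$ that maps to $(1-\sum_{j\in T}x_j)^2$, which
lies in $\cP$ as $d\ge2$. Then
\[
(1-|S\cap T|)^2=\sum_{i=1}^t\lambda_{S,i}\,\sigma_i(w_T)
\qquad\text{for all } S,T\subseteq[h],
\]
and all terms on the right are nonnegative. Let $R_i$ consist of the disjoint
pairs $(S,T)$ with $\lambda_{S,i}>0$ and $\sigma_i(w_T)>0$. The identity shows
that each $R_i$ satisfies the hypothesis of Lemma~\ref{lem:kw}, and that each of
the $3^h$ disjoint pairs lies in some $R_i$. Thus $3^h\le t\,2^h$.
\end{proof}

\section{Discussion and open directions}

\begin{enumerate}
\item \textbf{Strongly polynomial reductions.} The third open question of
\cite{GT} asks for a strongly polynomial hardness reduction. The reduction above
is one, since both its number of arithmetic operations and the integers it
handles are bounded by polynomials in the dimensions of $E$.

\item \textbf{Where the threshold comes from.} The proof of Lemma~\ref{lem:proj}
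works for all $2\le l\le k$. The assumption $k-l\ge2$ is needed only to make
squares of affine functions available, once in $q$ and once in the proof of
Theorem~\ref{thm:hard}(d).

\item \textbf{Cores.} We have treated the cones of games, and have not revisited
the separate formulations in \cite{GT} for the core of a single game. The
question posed there, whether cores have extended formulations of polynomial size
when $2\le l\le k-2$, is not settled by our argument.
\end{enumerate}

\end{document}
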